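# Irrelevant Regular Graphs Can Stall Graph Neural Networks for Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) can represent functions that ignore its input graph, but training need not find them. For one-layer linear GNNs, this failure is known to persist with infinite data when the graph distribution shifts, and regular graphs are known to protect against it. We show that for nonlinear targets, training can fail with infinite data and no shift, and that regular graphs cause the failure.

We study gradient flow on the population square loss of ReLU GNNs with sum aggregation and Gaussian features, started from small weights and equal positive biases. Take any fixed depth, any width, and any graph-independent target whose mean per node is of order one and whose variance per node is bounded. On every $r$-regular graph with $n$ nodes and $K\log n\le r\le n^{1/K}$, where $K$ is a constant, the network does essentially no better than the best affine predictor until time $e^{\Omega(r)}$.

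For one layer, a single-ReLU target and sufficiently small initial weights, we also determine how irregularity ends this stall. Consider sparse graphs with large mean degree and no degree above twice the mean. If the squared coefficient of variation $\chi$ of the degrees is not extremely small, training takes time $\Theta\big(1/(\chi\sqrt{\log(e/\chi)})\big)$, compared with $\Theta(1)$ on the empty graph. In this setting, deleting one edge from a regular graph can reduce the training time from $\exp(n^{\Omega(1)})$ to a polynomial in $n$.

## 1 Introduction

Many prediction tasks come with a graph whose relevance is unknown. A message-passing GNN seems a safe choice for them, since it can discard the graph by setting the weights on neighbors to zero. Bechler-Speicher et al. (2024) found that trained GNNs often keep using the graph, at a cost in accuracy. For one-layer linear GNNs, they proved that this can cause large error with infinite data when the test graphs come from a different distribution. They also identified regular graphs as robust, and proposed reducing the coefficient of variation (COV) of the node degrees. They left nonlinear GNNs as an open direction.

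This leaves a basic question. Suppose that data is unlimited, and that training and test examples have the same distribution. Can a graph that is independent of the label still keep a GNN from learning? There is no sample to overfit in this setting, so any damage must come from the optimization.

We show that it can, for a time exponential in the degree. We consider ReLU GNNs with sum aggregation and Gaussian features, trained by gradient flow from small weights and equal positive biases. On a sparse regular graph of large degree, the network fits the linear part of the target through averages over neighbors. These averages fluctuate so little that the ReLUs almost never switch off. The nonlinear part of the target then has almost no effect on the gradient.

Next, we ask what releases the network. For one layer and a single-ReLU target, we show that unequal degrees make the route through the neighbors inexact, which moves the linear part back onto each node's own features. For sparse graphs with large and comparable degrees, we find the resulting training time up to constant factors. It is a decreasing function of the COV.

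Convergence guarantees are known for linear GNNs (Xu et al., 2021; Patel et al., 2025) and for shallow nonlinear GNNs (Zhang et al., 2020; Li et al., 2020; Awasthi et al., 2021). Other work studies how the graph affects generalization from finite data (Ayday et al., 2025; Wang et al., 2026). To our knowledge, no earlier result shows that an irrelevant graph causes an exponential slowdown on the population loss, or expresses the training time through the COV.

The closest mechanism appears outside graph learning. Holzmüller and Steinwart (2022) and Boursier and Flammarion (2025) exhibit data on which two-layer ReLU networks end up performing linear regression. We borrow from this line of work the idea of following linear dynamics for as long as the kinks avoid the data. Vardi et al. (2021) analyze a single neuron with bias, including its flat regions. The suppression of one feature by an easier one is known as gradient starvation (Pezeshki et al., 2021). In our setting the target is easy without the graph, and the graph creates the obstruction.

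**Our contributions**, in the training regime above, are the following. (1) We prove an exponentially long stall on regular graphs with $K\log n\le r\le n^{1/K}$. It holds for any fixed depth, any width, and any graph-independent teacher that meets mild conditions on its mean and variance (Theorem 3.1). (2) For one layer and a single-ReLU teacher, we prove convergence to the graph-independent solution on the empty graph and on a broad class of irregular graphs, with matching bounds on the time (Theorem 3.2). (3) We deduce that, in the latter setting, one edge can separate polynomial from exponential training time (Corollary 4.1).

## 2 GNNs Can Fit a Linear Trend Through the Graph

### 2.1 Preliminaries

An input consists of a simple undirected graph on $n$ nodes, with adjacency matrix $A$, and features $x_1,\dots,x_n\in\mathbb R^d$. The features are independent $\mathcal N(0,I_d)$ vectors, and are independent of the graph. We use the architecture of Bechler-Speicher et al. (2024), with depth $L$, width $N$ and $\sigma(z)=\max(z,0)$:

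$$
h_i^{(k)}=\sigma\Big(W_1^{(k)}h_i^{(k-1)}+W_2^{(k)}\sum_j A_{ij}h_j^{(k-1)}+b^{(k)}\Big),\qquad h_i^{(0)}=x_i,\qquad f=W_3\cdot\sum_i h_i^{(L)} .
$$

In their terminology, $W_1^{(k)}$ are the *root weights* and $W_2^{(k)}$ are the *topological weights*. A teacher $y$ is *graph-less* if it is a permutation-invariant function of the features alone.

All parameters $\theta$ are trained by gradient flow on

$$
\mathcal L(\theta)=\frac1{2n}\,\mathbb E(f-y)^2 .
$$

Thus the training loss is also the test loss. Where $\mathcal L$ is not smooth, gradient flow means any solution of $\dot\theta\in-\partial\mathcal L(\theta)$, with $\partial$ the Clarke subdifferential. We write $T_\varepsilon=\inf\{t:\mathcal L(\theta(t))\le\varepsilon\}$.

The best affine approximation to a graph-less teacher is

$$
y_{\rm aff}=n\mu+\beta\cdot\sum_i x_i,\qquad \mu=\mathbb Ey/n,\qquad \beta=\mathbb E[y\,x_1].
$$

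We denote its loss by $\mathcal L_{\rm aff}$. Our running example is

$$
y_{\rm ReLU}=\sum_i\sigma(w^*\cdot x_i),\qquad \|w^*\|=1 .
$$

A one-layer GNN of width one represents it exactly. It has $\mu=1/\sqrt{2\pi}$, $\beta=w^*/2$ and $\mathcal L_{\rm aff}=(\pi-2)/(8\pi)>0.045$.

Let $\mathbf e=N^{-1/2}(1,\dots,1)$. Let $\theta^\circ$ have all weights, including $W_3$, equal to zero and all bias vectors equal to $\mathbf e$. We initialize near $\theta^\circ$, and measure distance in a norm $|\cdot|$ that is scaled to the width:

- For vectors in $\mathbb R^N$, it is $\sqrt N$ times the largest absolute entry.
- For hidden $N\times N$ matrices, it is $N$ times the largest absolute entry.
- For first-layer matrices, it is $\sqrt N$ times the largest Euclidean row norm.

We let $|\theta|$ be the maximum over the blocks of $\theta$.

### 2.2 How the Graph Hides the Nonlinearity

We first describe the mechanism informally. Let $z_i=w^*\cdot x_i$, let the degrees $d_i$ have mean $r$, and put

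$$
\chi=\mathrm{COV}^2=\frac1n\sum_i(d_i/r-1)^2 .
$$

Consider the single neuron

$$
f=\sum_i\sigma\Big(az_i+\frac pr\sum_jA_{ij}z_j+b\Big).
$$

If its ReLU were always active, its loss on $y_{\rm ReLU}$ would be

$$
\mathcal L_{\rm aff}+\tfrac n2(b-\mu)^2+\tfrac12(a+p-\tfrac12)^2+\tfrac\chi2p^2 .
$$

On a regular graph $\chi=0$, so $a$ and $p$ are interchangeable. However, the trained parameter is $p/r$, so $p$ moves $r^2$ times faster than $a$. Training therefore reaches $a\approx0$, $p\approx1/2$ and $b\approx\mu$. At this point the pre-activation has constant mean and variance $O(1/r)$. It is negative with probability $e^{-\Omega(r)}$, and the gradient is about as small.

When $\chi>0$, the last term makes $a$ grow at a rate of order $\chi$. The nonlinearity takes over once $a$ is of order $1/\sqrt{\log(e/\chi)}$.

## 3 Theoretical Analysis

We now make both predictions precise. The proofs are in the Appendix.

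### 3.1 Training on regular graphs

**Theorem 3.1 (Regular graphs stall training).** *Fix $L\ge1$ and $B\ge1$. There is a constant $K=K(L,B)$ for which the following holds, for every width $N$ and dimension $d$. Assume that:*

- *the graph is drawn from any distribution on $r$-regular graphs with $n$ nodes, where $r\ge2$ and $r^K\le n\le e^{r/K}$;*
- *the teacher is graph-less, with $1/B\le|\mu|\le B$ and $\operatorname{Var}y\le Bn$;*
- *$|\theta(0)-\theta^\circ|\le r^{-K}$.*

*Then for all $t\le e^{r/K}$,*

$$
\mathcal L(\theta(t))\ge\mathcal L_{\rm aff}-e^{-r/K},\qquad |W_2^{(k)}-rW_1^{(k)}|\le r^{-2}\quad(1\le k\le L).
$$

*Moreover, $\frac1n\mathbb E(f-y_{\rm aff})^2\le e^{-r/K}$ for all $1\le t\le e^{r/K}$.*

The network thus learns the affine part of the teacher within unit time, and then learns essentially nothing else for an exponentially long time. The initialization condition is an open one. It holds with high probability for Gaussian weights whose scale is a suitable inverse polynomial in $r$, $N$ and $d$.

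The relation $W_2\approx rW_1$ is a nonlinear counterpart of the weight alignment lemma of Bechler-Speicher et al. (2024). For their linear teachers, alignment gives extrapolation across regular graphs. Here it is the reason for the stall.

To prove the theorem, we show that the flow first fits the mean by following an explicit curve. It then fits the linear trend while moving only a distance $O(1/r)$, which is too short to bring any kink near the data.

### 3.2 Training on irregular graphs

The next result shows that, for one layer, the stall is due to the graph and specifically to its regularity.

**Theorem 3.2 (The COV determines the training time).** *There are absolute constants $K,r_0,c,C>0$ with the following property. Let $L=1$ and $y=y_{\rm ReLU}$. Suppose that all graphs in the support of the distribution have the same degrees up to order, and that*

$$
r\ge r_0,\qquad n\ge r^K,\qquad \max_i d_i\le2r,\qquad \chi\ge\exp(-r^{1/K}).
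$$

*Fix $N$, $d$ and $0<\varepsilon\le0.04$. Then every $\theta(0)$ in some neighborhood of $\theta^\circ$ satisfies*

$$
\frac{c}{\chi\sqrt{\log(e/\chi)}}\ \le\ T_\varepsilon\ \le\ \frac{C}{\chi\sqrt{\log(e/\chi)}}+C\log\frac1\varepsilon .
$$

*The same bounds hold for the empty graph on $n\ge r_0^K$ nodes, with $\chi$ replaced by $1$. In both cases, the flow started at $\theta^\circ$ converges to the teacher, and its topological weights tend to zero.*

The neighborhood may depend on the graph distribution, $N$, $d$ and $\varepsilon$. The constants depend on none of these.

The proof reduces the flow to the three coordinates of Section 2.2. We find a direction that preserves the mean output and along which the loss decreases toward the teacher. The slope in this direction can be exponentially small in $1/a^2$, so we control the correlations between nodes with relative error bounds.

## 4 Are Regular Graphs Better When the Teacher Is Nonlinear?

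Together, the two theorems give a negative answer in our training regime.

**Corollary 4.1 (One edge matters).** *There is an absolute constant $K$ such that the following holds for all large even $r$ and $n=r^K$. Train a one-layer GNN of any width on $y_{\rm ReLU}$ and one fixed graph, from an initialization sufficiently close to $\theta^\circ$. Then $T_{0.04}$ is as follows.*

| Graph | Training time |
|---|---|
| Empty | $\Theta(1)$ |
| Any $r$-regular graph | at least $\exp(n^{1/K}/K)$ |
| Any $r$-regular graph with one edge deleted | $\Theta(nr^2/\sqrt{\log n})$ |
| Any non-regular graph with mean degree in $[r/2,r]$ and no degree above twice the mean | $O(nr^2)$ |

Among graphs with degrees in this range, training therefore takes polynomial time exactly when the graph is not regular.

This is consistent with the theorems of Bechler-Speicher et al. (2024). Their teachers are based on a linear function of the summed features, and Theorem 3.1 confirms that linear functions are learned quickly on regular graphs.

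## 5 Practical Implications

More data need not remove the harm done by an irrelevant graph. The stall of Theorem 3.1 has two visible signs: almost all ReLUs are active on almost all inputs, and $W_2^{(k)}\approx rW_1^{(k)}$ in every layer.

Lowering the COV can also have a cost. In Theorem 3.2, variation in the degrees is what tells the network that its neighbors are a poor substitute for its own features. This does not dispute the empirical gains reported for COV reduction, which concern finite samples, possibly informative graphs, and added edge features.

## 6 Future Work

Our results concern sum aggregation, small initial weights and continuous time. They do not cover mean aggregation, attention, normalization layers, adaptive optimizers or He initialization, and the constant $K$ is not optimized.

For $L\ge2$ we prove the stall on regular graphs, but not convergence on other graphs. The comparison with the empty graph is therefore established only for one layer. We also do not determine whether the flow on a regular graph eventually reaches the teacher.

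## 7 Conclusion

We showed that, from small weights and equal positive biases, an irrelevant regular graph can keep a ReLU GNN essentially affine for a time exponential in the degree, with infinite data and no distribution shift. For one layer and a single-ReLU teacher, irregularity ends the stall, and we determined the time that this takes in terms of the COV.

## Appendix A: Proofs

We write $\|\cdot\|$ for the Euclidean norm, and $\lesssim,\gtrsim,\asymp$ for comparison up to constant factors. The constants $c,C$ may change from line to line. Notation introduced in a subsection is local to it. The conservation laws below are the usual balancedness identities (Du et al., 2018), and the use of gradient inequalities follows Polyak (1963).

### A.1 Proof of Theorem 3.1

Constants depend only on $L$ and $B$, and $K$ is chosen last. Since $r\ge K\log n$, we may assume that $r$ is large. Changing the signs of $y$ and $W_3$ if necessary, we assume $\mu>0$. Bessel's inequality gives $\|\beta\|^2\le B$.

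The norm $|\cdot|$ is submultiplicative under matrix-vector products, transposed products and outer products, where vectors in $\mathbb R^d$ carry the Euclidean norm. Also $\|\theta\|\lesssim|\theta|$. These facts make all estimates independent of $N$ and $d$.

**The linearized network.** Let $\tilde f$ be the network with $\sigma$ replaced by the identity, and let $\tilde{\mathcal L}$ be its loss. Put $W^{(k)}=W_1^{(k)}+rW_2^{(k)}$ and

$$
m^{(0)}=0,\qquad m^{(k)}=W^{(k)}m^{(k-1)}+b^{(k)},\qquad \delta^{(L)}=W_3,\qquad \delta^{(k-1)}=W^{(k)\top}\delta^{(k)} .
$$

On an $r$-regular graph, the pre-activations of $\tilde f$ in layer $k$ have mean $m^{(k)}$. Moreover,

$$
\tilde f=nM+\delta^{(0)}\cdot\sum_ix_i,\qquad M=W_3\cdot m^{(L)} .
$$

With $u=n(\mu-M)$ and $\zeta=\beta-\delta^{(0)}$, we get

$$
\tilde{\mathcal L}=\mathcal L_{\rm aff}+\mathcal E,\qquad \mathcal E=\frac{u^2}{2n}+\frac{\|\zeta\|^2}2 .
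$$

Define $\zeta^{(0)}=\zeta$ and $\zeta^{(k)}=W^{(k)}\zeta^{(k-1)}$. The blocks of $G=-\nabla\tilde{\mathcal L}$ are

$$
\begin{aligned}
G_{W_3}&=um^{(L)}+\zeta^{(L)},& G_{b^{(k)}}&=u\delta^{(k)},\\
G_{W_1^{(k)}}&=\delta^{(k)}\big(um^{(k-1)}+\zeta^{(k-1)}\big)^\top,& G_{W_2^{(k)}}&=r\,G_{W_1^{(k)}} .
\end{aligned}\tag{1}
$$

**A reference curve.** Let $\bar\theta'(s)=\nabla M(\bar\theta(s))$ with $\bar\theta(0)=\theta^\circ$, and put $R=\sqrt{1+r^2}$. Along this curve the first-layer weights vanish, $W_2^{(k)}=rW_1^{(k)}$, and

$$
W^{(k)}=w_k\mathbf e\mathbf e^\top\ \ (k\ge2),\qquad b^{(k)}=b_k\mathbf e,\qquad W_3=(w_{L+1}/R)\,\mathbf e
$$

for scalars $w_k,b_k$. Write $m^{(k)}=m_k\mathbf e$ and $\delta^{(k)}=\delta_k\mathbf e$. Set $w_1=0$, $w=1+w_{L+1}$ and $\lambda=r^{1/L}$.

**Lemma A.1.** *The function $M(\bar\theta(s))$ has derivative at least $1$. It reaches $\mu$ at some $s^*$ and $2\mu$ at some $s^\dagger\le2\mu$. On $[0,s^\dagger]$,*

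$$
w\lesssim\lambda,\qquad 1+w_k\asymp w\ \ (k\ge2),\qquad b_k\asymp1,\qquad m_k\asymp w^{k-1},\qquad w'\gtrsim rw^{L-1}.
$$

*At $\theta^*=\bar\theta(s^*)$ we have $w_k\asymp\lambda$ for $2\le k\le L+1$.*

*Proof.* The scalar equations are

$$
b_k'=\delta_k,\qquad w_k'=R^2\delta_km_{k-1}\ \ (2\le k\le L),\qquad w_{L+1}'=Rm_L .
$$

All these variables are nondecreasing, so $m_k\ge b_k\ge1$. Differentiation verifies the conservation law

$$
w_{k+1}^2=w_k^2+R^2(b_k^2-1)\qquad(1\le k\le L).
$$

It gives $w_k\le w_{k+1}$ and $b_k^2\le1+w^2/R^2$.

For $2\le k\le L$ we have $w_k'\ge R^2b_k'$, hence $R^2(b_k-1)\le w_k$. Substituting in the conservation law gives $w_{k+1}^2\le2w_k^2+2w_k$. Thus $1+w_k\asymp w$, and

$$
m_k\ge\max(1,w_2\cdots w_k)\gtrsim w^{k-1}.
$$

Since $M=w_{L+1}m_L/R$, the condition $M\le2\mu$ forces $w\lesssim\lambda$. This in turn gives $b_k\lesssim1$ and $m_k\lesssim w^{k-1}$. Also $M'=\|\nabla M\|^2\ge m_L^2\ge1$. Finally, at $s^*$ we have $\mu\lesssim w^L/r$, so $w\asymp\lambda$. ∎

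Let $\rho$ be a small constant, and let $\Lambda\ge1$ be a constant to be fixed later. For $s\le s^\dagger$, call $\theta$ *near* $\bar\theta(s)$ if

$$
|\theta-\bar\theta(s)|<\min(\Lambda,\rho w)/r .
$$

At such a point,

$$
|W_3|\lesssim w/r,\qquad |b^{(k)}|\lesssim1,\qquad |W_1^{(k)}|+r|W_2^{(k)}|\lesssim w .\tag{2}
$$

**Lemma A.2 (The network is almost linear).** *Near the curve, $\|f-\tilde f\|_{L^2}$, $|\mathcal L-\tilde{\mathcal L}|$, and $|\xi+G|$ for every $\xi\in\partial\mathcal L$, are all at most $\eta=n^Ce^{-cr/\Lambda^2}$.*

*Proof.* The vector $m^{(k)}$ differs from its value on the curve by $O(\rho w^{k-1})$ in $|\cdot|$. For small $\rho$, all its entries are therefore $\asymp w^{k-1}/\sqrt N$.

A first-layer pre-activation combines $r+1$ independent feature vectors with weight vectors of norm at most $\Lambda/(r\sqrt N)$. Its standard deviation is thus $O(\Lambda/\sqrt{rN})$. By (2), each later layer of $\tilde f$ multiplies the largest standard deviation by $O(w)$. Hence, given the graph, every pre-activation $\tilde z$ of $\tilde f$ is Gaussian with mean $m\gtrsim N^{-1/2}$ and standard deviation $O(\Lambda m/\sqrt r)$.

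We allow the constants in $\eta$ to change from line to line. The Gaussian tail bound gives $\|\sigma(-\tilde z)\|_{L^4}\le\eta/\sqrt N$. Let $z$ be the corresponding pre-activation of $f$. We have

$$
|\sigma(z)-\tilde z|\le|z-\tilde z|+\sigma(-\tilde z).
$$

By induction over the layers, $z-\tilde z$ and $\sigma(z)-\tilde z$ have $L^4$ norm at most $\eta/\sqrt N$. This proves the first two bounds. It also gives

$$
\Pr(z\le0)\le\Pr(\tilde z\le m/2)+\Pr(|z-\tilde z|\ge m/2)\le\eta .
$$

Backpropagation writes $\partial f/\partial z$ as a sum over paths to the output. Each term is a product of weights times a product of at most $L$ gates $\sigma'$. The absolute values of the weight products sum to at most $n^C/\sqrt N$, and each product of gates is within $\eta$ of $1$ in $L^4$. Hence

$$
\|\partial f/\partial z-\partial\tilde f/\partial\tilde z\|_{L^4}\le\eta/\sqrt N .
$$

Consider the derivative of $f$ with respect to a bias, a hidden weight, or a first-layer row in a unit direction. It is a sum of at most $n^2$ products of some $\partial f/\partial z$ with $1$, an activation, or a standard Gaussian, respectively. The derivative with respect to an entry of $W_3$ is a sum of activations. By Hölder's inequality, these derivatives differ from those of $\tilde f$ in $L^2$ by at most $\eta/N$ for hidden weights, and by at most $\eta/\sqrt N$ otherwise.

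For almost every $\theta$ we have $\nabla\mathcal L=\mathbb E[(f-y)\nabla f]/n$. Cauchy–Schwarz now gives $|\nabla\mathcal L+G|\le\eta$. The bound passes to limits and convex combinations, and hence to $\partial\mathcal L$. ∎

For large $K$, the assumption $n\le e^{r/K}$ gives $\eta\le e^{-c_1r}$, where $c_1>0$ does not depend on $K$.

**Phase 1: fitting the mean.** The function $M$ is a sum of monomials $W_3^\top W^{(L)}\cdots W^{(k+1)}b^{(k)}$. By (2), each is $O(w^L/r)$ near the curve, and differentiating in any block multiplies this bound by $O(r/w)$. Thus, in the norm $|\cdot|$, the gradient $\nabla M$ is $O(r)$ and has Lipschitz constant $O(rw^{L-2})$. By Lemma A.1,

$$
\int_0^{s^\dagger}rw^{L-2}\,ds\lesssim\int\frac{dw}w\lesssim\log r .\tag{3}
$$

Let $t_1$ be the first time at which $\mu-M=n^{-1/2}$. Before $t_1$ we have $u\ge\sqrt n$, and we change time to $s=\int u\,dt$. As long as $s\le s^\dagger$ and $\theta$ is near $\bar\theta(s)$, equation (1) and Lemma A.2 give

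$$
\Big|\frac{d\theta}{ds}-\nabla M(\theta)\Big|\le\frac{r^C}{\sqrt n}.
$$

Grönwall's inequality and (3) yield

$$
|\theta-\bar\theta(s)|\le r^C(r^{-K}+n^{-1/2})\le r^{-10}
$$

for large $K$. So $\theta$ remains near the curve, and $|M(\theta)-M(\bar\theta(s))|\lesssim r^{-9}$.

It follows that $t_1$ occurs before $s$ reaches $s^\dagger$. Since $M'\ge1$ on the curve, $|s(t_1)-s^*|\lesssim r^{-9}$. Consequently,

$$
t_1\le2\mu/\sqrt n\le\tfrac12,\qquad |\theta(t_1)-\theta^*|\le r^{-3},\qquad \mathcal E(t_1)\lesssim1 .\tag{4}
$$

**Phase 2: the stall.** Consider the ball $|\theta-\theta^*|<\Lambda/r$. Once $\lambda$ is large compared with $\Lambda$, all its points are near $\theta^*$. In this ball, for $1\le k\le L$:

- all entries of $m^{(k)}$ are $\asymp\lambda^{k-1}/\sqrt N$;
- all entries of $\delta^{(k)}$ are $\asymp\lambda^{1-k}/\sqrt N$;
- $|\zeta^{(k)}|\lesssim\Lambda\lambda^{k-1}\|\zeta\|$.

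The implied constants here and below do not depend on $\Lambda$. Using (1), $\lambda^L=r$ and $\Lambda\le\lambda$, we obtain

$$
|G|\lesssim(r/\lambda)|u|+r\|\zeta\|,\qquad \|G_{W_2^{(1)}}\|\gtrsim r\|\zeta\|,\qquad \|G_{W_3}\|\ge c(r/\lambda)|u|-Cr\|\zeta\| .
$$

Since $\lambda\le r\le\sqrt n$, these inequalities imply

$$
|G|\lesssim\|G\|,\qquad \|G\|\gtrsim r\sqrt{\mathcal E}.\tag{5}
$$

By Lemma A.2,

$$
\dot{\mathcal E}\le-\tfrac12\|G\|^2+C\eta^2 .\tag{6}
$$

Put $U=\sqrt{\mathcal E+\eta^2}$. If $\|G\|\ge r\eta$, then $U\lesssim\|G\|/r$ by (5), so $\dot U\le-cr\|G\|+C\eta$. Otherwise $\dot U\le C\eta$. In both cases,

$$
\dot U\le-cr\|G\|+Cr^2\eta .
$$

Integrating, and using (4) and (5), we find that while the flow is in the ball,

$$
|\theta(t)-\theta^*|\le C_2/r+Cr\eta t ,
$$

where $C_2$ does not depend on $\Lambda$. Fix $\Lambda=2C_2+1$, and then take $K$ large. The flow cannot leave the ball before time $e^{r/K}$.

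Throughout both phases, Lemma A.2 gives $\mathcal L\ge\mathcal L_{\rm aff}-\eta$. By (1), the matrix $W_2^{(k)}-rW_1^{(k)}$ changes at rate at most $2r\eta$, and its initial norm is at most $2r^{1-K}$. This proves the first two claims.

For $1\le t\le e^{r/K}$, inequalities (4)–(6) give $\mathcal E\lesssim e^{-cr^2}+\eta^2$. Since $\frac1n\mathbb E(\tilde f-y_{\rm aff})^2=2\mathcal E$, the last claim follows from Lemma A.2. ∎

### A.2 Proof of Theorem 3.2

All constants are absolute. Let $\varphi$ be the standard Gaussian density, and put

$$
\omega_i=\frac{d_i}r,\qquad \kappa=\frac\chi{1+\chi},\qquad \ell=\sqrt{\log(e/\chi)},\qquad \mathcal L_0=\mathcal L_{\rm aff}+\frac\kappa8 .
$$

The $\omega_i$ lie in $[0,2]$ and have mean $1$, so $\chi\le1$ and $\kappa\asymp\chi$.

The proof also covers the empty graph. In that case, delete the variables $v,p,\eta_0,\eta$ introduced below, set $\kappa=\chi=1$, and use $r=n^{1/K}$ as the large parameter. The right-hand side of (9) is then exactly the variance term $Q$ of the loss.

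**Reduction to one neuron.** For one layer, the loss is $C^2$ wherever no pre-activation vanishes identically. This condition will hold along the flow from $\theta^\circ$. That flow is therefore unique, and nearby initializations follow it on any fixed time interval. It suffices to show, for $\theta(0)=\theta^\circ$, that $\mathcal L\ge\mathcal L_{\rm aff}$ until time $c/(\chi\ell)$, that $\mathcal L\le\varepsilon/2$ at the claimed upper bound, and that the flow converges to the teacher.

The flow respects permutations of the neurons and orthogonal maps that fix $w^*$. Hence

$$
W_1=u\,\mathbf e\,w^{*\top},\qquad W_2=v\,\mathbf e\,w^{*\top},\qquad b^{(1)}=h\mathbf e,\qquad W_3=\gamma\mathbf e .
$$

The scalars $(u,v,h,\gamma)$ follow gradient flow from $(0,0,1,0)$. By homogeneity,

$$
\gamma^2+1=u^2+v^2+h^2 .
$$

Set $(a,p,b)=\gamma(u,rv,h)$. For $\gamma>0$, the network is the neuron of Section 2.2:

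$$
f=\sum_i\sigma(Y_i),\qquad Y_i=az_i+\frac pr\sum_jA_{ij}z_j+b .
$$

The teacher is the point $(a,p,b)=(1,0,0)$.

The conservation law gives $\gamma^2(\gamma^2+1)=a^2+p^2/r^2+b^2$. So $\gamma\asymp1$ on bounded sets on which $(a,b)$ stays away from zero. On such sets,

$$
-\dot{\mathcal L}\gtrsim(\partial_a\mathcal L)^2+r^2(\partial_p\mathcal L)^2+(\partial_b\mathcal L)^2 .\tag{7}
$$

From now on $\nabla$ refers to $(a,p,b)$ unless stated otherwise.

The mean $M=\mathbb Ef/n$ depends on the graph only through its degrees. Thus

$$
\mathcal L=\tfrac n2(M-\mu)^2+Q ,
$$

where $Q$ is the average over graphs of $\operatorname{Var}(f-y)/(2n)$. Our estimates for $Q$ hold for each graph separately.

**Two approximations.** Let $R_j(z)=(a+p\omega_j)z-\sigma(z)$ and $F_i=\sigma(-Y_i)$. Then

$$
f-y=nb+\sum_jR_j(z_j)+\sum_iF_i .
$$

Dropping the $F_i$ replaces $M$ by $b$, and replaces $Q$ by

$$
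Q_{\rm lin}=\mathcal L_{\rm aff}+\frac\kappa2\Big(\frac12-a\Big)^2+\frac{\eta_0^2}{2(1+\chi)},\qquad \eta_0=(1+\chi)p+a-\tfrac12 .\tag{8}
$$

**Lemma A.3.** *Suppose that $h\asymp1$, $|\gamma|\lesssim1$ and $|p|\le r$, and that each $uz_i+v\sum_jA_{ij}z_j$ has standard deviation at most $\rho\le1$. Then $M-b$, $Q-Q_{\rm lin}$ and their gradients in $(u,v,h,\gamma)$ are $O(r^Ce^{-c/\rho^2})$. If $\gamma\asymp1$, so are their gradients in $(a,p,b)$.*

*Proof.* In the original coordinates, the decomposition above holds for every $\gamma$ with $F_i=\gamma\sigma(-uz_i-v\sum_jA_{ij}z_j-h)$. This variable and its first derivatives have $L^2$ norm $O(r^Ce^{-c/\rho^2})$. They depend only on the features of $i$ and its neighbors, so they are independent of all but $O(r^2)$ of the other summands. Expand the variance and apply Cauchy–Schwarz. ∎

For the second approximation, let $z$ be standard Gaussian and define

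$$
g=\sigma(az+b)-\sigma(z),\qquad q=\Pr(az+b>0),\qquad \lambda=\tfrac12-aq,\qquad M_\infty=\mathbb E\sigma(az+b).
$$

Gaussian integration by parts gives $\mathbb E[zg]=-\lambda$. Hence $g_\perp=g-\mathbb Eg+\lambda z$ is orthogonal to $1$ and $z$. Put

$$
Q_\infty=\frac1{2n}\sum_j\operatorname{Var}(g+qp\omega_jz)=V+\frac{\eta^2}{2(1+\chi)},\tag{9}
$$

where

$$
V=\tfrac12\mathbb Eg_\perp^2+\tfrac\kappa2\lambda^2,\qquad \eta=(1+\chi)qp-\lambda .
$$

For $a>0$ write $\zeta=b/a$.

Let $a_1=r^{-\nu}$, where $\nu\in(0,1/4)$ is a small constant, and take $K\ge\max(10,1/\nu)$. For a small constant $\delta\le0.05$, we work in the compact set

$$
\mathcal D=\{-a_1\le a\le a_{\max},\ \ |p|\le p_{\max},\ \ |M_\infty-\mu|\le\delta\}.
$$

We choose the constants $a_{\max}\ge2$ and $p_{\max}\ge3$ so that $Q_\infty\ge2$ on the faces $a=a_{\max}$ and $|p|=p_{\max}$.

This choice is possible. If $a\to\infty$ with $M_\infty\asymp1$, then $\zeta\to-\infty$, and $M_\infty\le a\varphi(\zeta)/\zeta^2$ shows that $a\varphi(\zeta)\to\infty$. Since $\mathbb E[(z^2-1)g_\perp]=a\varphi(\zeta)-\varphi(0)$, we get $V\to\infty$. Once $a_{\max}$ is fixed, $q$ is bounded below and $\lambda$ is bounded, so $|\eta|$ is large for large $|p|$.

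Divide $\mathcal D$ into zone I ($|a|\le a_1$), zone II ($a_1\le a\le0.1$) and zone III ($a\ge0.1$). In zones I and II we have $0.3\le b\le0.5$. In zone I, Lemma A.3 applies with $\rho\asymp a_1$. Its error is $r^Ce^{-cr^{2\nu}}=o(\chi a_1)$.

**Lemma A.4.** *In zones II and III, the functions $M-M_\infty$ and $Q-Q_\infty$ and their gradients are $O(r^{-1/2}\varphi(\zeta))$. In zone III, their Hessians tend to zero uniformly as $r\to\infty$.*

*Proof.* We expand

$$
Q=Q_{\rm lin}+\frac1n\sum_{i,j}\Big[\operatorname{Cov}(F_i,R_j(z_j))+\tfrac12\operatorname{Cov}(F_i,F_j)\Big].\tag{10}
$$

The variance of $Y_i$ is $s_i^2=a^2+\tau_i^2$, where $\tau_i=p\sqrt{d_i}/r=O(r^{-1/2})$. For $i\ne j$,

$$
\operatorname{Cov}(Y_i,z_j)=\frac{pA_{ij}}r,\qquad \operatorname{Cov}(Y_i,Y_j)=\frac{2apA_{ij}}r+\frac{p^2(A^2)_{ij}}{r^2}.
$$

These covariances and their derivatives in $(a,p)$ are $O(k_{ij})$, where $k_{ij}=A_{ij}/r+(A^2)_{ij}/r^2$. The degree bound gives $k_{ij}\lesssim1/r$ and $\sum_jk_{ij}\lesssim1$.

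*Terms with $i\ne j$.* Each is a smooth function of $(a,p,b)$, the two variances and the covariance of a Gaussian pair. It vanishes when the covariance is zero.

The covariance matrix of the pair has smallest eigenvalue $\gtrsim a^2$. Differentiating its density up to four times therefore multiplies the density by a polynomial with coefficients $O(a^{-C})$. The integrands vanish unless $Y_i<0$. So all these derivatives are $O(a^{-C}\varphi(b/s_i))$. This is $O(a^{-C}\varphi(\zeta))$, because

$$
0\le \frac{b^2}{a^2}-\frac{b^2}{s_i^2}\lesssim\frac1{ra^4}\lesssim1 .
$$

Now replace $s_i^2$ and $s_j^2$ by $a^2$, and keep only the term that is linear in the covariance. By Taylor's theorem, the error and its first two derivatives are $O(k_{ij}r^{-1}a^{-C}\varphi(\zeta))$. By Gaussian integration by parts, the retained terms are

$$
-(1-q)\,\mathbb E[R_j']\operatorname{Cov}(Y_i,z_j)\qquad\text{and}\qquad\tfrac12(1-q)^2\operatorname{Cov}(Y_i,Y_j).
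$$

For small $\nu$, the total error in (10) is $O(r^{-1/2}\varphi(\zeta))$.

*Terms with $i=j$.* We replace $\tau_i$ by $0$. The quantities $\mathbb EF_i$, $\operatorname{Var}F_i$ and $\operatorname{Cov}(F_i,z_i)=-a\Pr(Y_i<0)$ are smooth in $(a,b,s_i^2)$, and the preceding argument applies to them. This also handles $M=b+\frac1n\sum_i\mathbb EF_i$.

The remaining quantity is $\mathbb E[F_i\sigma(z_i)]=J(a,b,\tau_i)$, where

$$
J(a,b,\tau)=\mathbb E[\sigma(-az-b-\tau z')\sigma(z)]
$$

and $z'$ is an independent standard Gaussian. In zone II, the integrand vanishes unless $\tau_iz'<-b$. So $J(a,b,0)=0$, while $J(a,b,\tau_i)$ and its gradient are $O(e^{-cr})$, which is within the claimed error. In zone III, $J$ is $C^2$, as one sees by integrating in $z$ first. The claimed bounds there follow because $\tau_i$ is linear in $p$ with slope $O(r^{-1/2})$.

*Summation.* Let $F=\sigma(-az-b)$. Using $\sum_{i\ne j}(A^2)_{ij}=\sum_id_i(d_i-1)$, the retained terms in (10) add up to

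$$
Q_{\rm lin}+\frac1n\sum_j\Big[\operatorname{Cov}(F,R_j)+\tfrac12\operatorname{Var}F-(1-q)p\omega_j\mathbb ER_j'\Big]+(1-q)^2\Big[ap+\frac{p^2}2\Big(1+\chi-\frac1r\Big)\Big].
$$

The term with $1/r$ is within the error. What remains is the expansion of (9), because

$$
g+qp\omega_jz=b+R_j+F-(1-q)p\omega_jz,\qquad \operatorname{Cov}(z,F)=-a(1-q).\qquad∎
$$

In zone I, $(M_\infty,Q_\infty)$ is exponentially close to $(b,Q_{\rm lin})$. Thus $M-M_\infty$ and $Q-Q_\infty$ tend to zero uniformly on all of $\mathcal D$.

**Lemma A.5 (The landscape).** *For small $\delta$ and large $r$, the following hold in $\mathcal D$.*

1. *In zone I, $\|\nabla\mathcal L\|\gtrsim\chi$ and $\mathcal L_0-\mathcal L\lesssim\chi a_1$. On the face $a=-a_1$, we have $\mathcal L-\mathcal L_0\gtrsim\chi a_1$.*
2. *In zone II, $\|\nabla\mathcal L\|\gtrsim\chi+\varphi(\zeta)$ and $\mathcal L_0-\mathcal L\lesssim a(\chi+\varphi(\zeta))$.*
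3. *In zone III, $\|\nabla\mathcal L\|^2\gtrsim\min(\mathcal L,1)$, and $\mathcal L$ vanishes only at the teacher.*

*Proof.* The vector fields

$$
X_a=\partial_a-\frac{\partial_aM}{\partial_bM}\partial_b,\qquad X_p=\partial_p-\frac{\partial_pM}{\partial_bM}\partial_b
$$

are bounded and annihilate $M$. So, uniformly in $n$,

$$
\|\nabla\mathcal L\|\gtrsim|X_aQ|+|X_pQ| .
$$

*Zone I.* Lemma A.3 and (8) give

$$
X_aQ-\frac{X_pQ}{1+\chi}=-\kappa\big(\tfrac12-a\big)+o(\chi),\qquad \mathcal L\ge\mathcal L_0-\frac{\kappa a}2-o(\chi a_1).
$$

These prove part 1.

*A direction that preserves the mean.* For $a>0$, put $\bar m=\varphi(\zeta)/q>0$ and $D=\partial_a-\bar m\,\partial_b$. Then

$$
\xi:=Dg=(z-\bar m)\mathbf 1\{z>-\zeta\}
$$

has mean zero. Hence $DM_\infty=0$ and $D\lambda=-\mathbb E[z\xi]=-\mathbb E\xi^2$. It follows that

$$
DV=\mathbb E[g_\perp\xi]-\kappa\lambda\,\mathbb E\xi^2 .\tag{11}
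$$

In zones II and III, $\nabla Q_\infty$ is bounded, $\partial_pQ_\infty=q\eta$, and $DQ_\infty=DV+O(|\eta|)$. Lemma A.4 therefore gives

$$
\|\nabla\mathcal L\|\ge c\big(|DV|+|\eta|\big)-Cr^{-1/2}\varphi(\zeta).\tag{12}
$$

If $b\ge0$, then $g=0$ on $\{z\le-\zeta\}$. Since $g_\perp$ is orthogonal to $z-\bar m$,

$$
\mathbb E[g_\perp\xi]=\mathbb E\big[(\lambda z-\mathbb Eg)(\bar m-z)\mathbf 1\{z\le-\zeta\}\big].\tag{13}
$$

If $b<0$, then $g_\perp$ is affine on the support of $\xi$, with slope $a-1+\lambda$. So

$$
\mathbb E[g_\perp\xi]=\big(a(1-q)-\tfrac12\big)\mathbb E\xi^2 .\tag{14}
$$

*Zone II.* Here $\zeta\ge3$, $\lambda\ge0.4$, $|\mathbb Eg|\le0.05$ and $\mathbb E\xi^2\gtrsim1$. By (13),

$$
\mathbb E[g_\perp\xi]\le-\mathbb E\big[|z|\mathbf 1\{z\le-\zeta\}\big]=-\varphi(\zeta).
$$

Together with (11) and (12), this proves the gradient bound.

For the loss bound, let $\psi=|z|/2-\mu$, so that $\frac12\mathbb E\psi^2=\mathcal L_{\rm aff}$. The function $g_\perp+\psi$ is the projection of $F=\sigma(-az-b)$ onto the orthogonal complement of $1$ and $z$. Therefore

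$$
\tfrac12\mathbb Eg_\perp^2\ge\mathcal L_{\rm aff}-\mathbb E[\psi F]\ge\mathcal L_{\rm aff}-\tfrac12a(1-q)\ge\mathcal L_{\rm aff}-a\varphi(\zeta).
$$

Also $\lambda^2\ge\frac14-a$. Part 2 follows from Lemma A.4 and $r^{-1/2}\le a$.

*Zone III, near the teacher.* At the teacher, the Hessian of $Q_\infty$ is at least the quadratic form

$$
(\alpha_1,\alpha_2,\alpha_3)\mapsto\operatorname{Var}\big(\alpha_1\sigma(z)+\alpha_2z/2+\alpha_3\mathbf 1\{z>0\}\big).
$$

This form is positive definite. By Lemma A.4, $Q$ is uniformly strongly convex, with bounded Hessian, in a fixed ball around the teacher. Both $Q$ and $M-\mu$ vanish at the center.

Let $\Delta$ be the displacement from the center. Then $M-\mu-\Delta\cdot\nabla M=O(\|\Delta\|^2)$. Add a multiple of size $O(\|\Delta\|^2)$ of the $b$ direction to $\Delta$, to obtain a vector $Z$ with $Z\cdot\nabla M=M-\mu$. In a sufficiently small fixed ball,

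$$
Z\cdot\nabla\mathcal L\ge n(M-\mu)^2+c\|\Delta\|^2-C\|\Delta\|^3\gtrsim\mathcal L,\qquad \|Z\|\lesssim\|\Delta\|\lesssim\sqrt{\mathcal L}.
$$

This proves part 3 in the ball.

*Zone III, outside the ball.* On the curve $M_\infty=\mu$ we have $\mathbb Eg=0$. Both $b$ and $\lambda$ strictly decrease with $a$ along this curve, and both vanish at $a=1$.

For $a<1$, equations (11) and (13) give $DV<0$. For $a>1$ we have $q<1/2$, and (11) and (14) give $DV>0$. At $a=1$ we have $\eta=(1+\chi)p/2$.

Thus, when $M_\infty=\mu$, the quantity $|DV|+|\eta|$ vanishes only at the teacher, for every $\chi\in[0,1]$. By compactness, it is bounded below outside the ball, uniformly in $\chi$, when $\delta$ is small. Now (12) gives $\|\nabla\mathcal L\|\gtrsim1$ there. In particular, $\mathcal L$ has no zero there. ∎

**The start of the trajectory.** Suppose that $|u|,|v|\le n^{-1/4}$ and $|\gamma|\le1$. Then $0.99\le h\le1.5$, and the errors in Lemma A.3 are smaller than any power of $1/n$. In this region $\dot u,\dot v=O(r)$, and

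$$
\frac d{dt}(\gamma h-\mu)=-n(\gamma^2+h^2)(\gamma h-\mu)+O(1).
$$

Hence $|\gamma h-\mu|\le\mu e^{-nt/2}+O(1/n)$, which keeps $|\gamma|$ below $0.9$. The flow therefore stays in this region until $t_1=n^{-1/2}$. At that time,

$$
|u|,|v|\lesssim rn^{-1/2},\qquad b=\mu+O(1/n),\qquad \mathcal L=\mathcal L_{\rm aff}+\tfrac18+O(r^2n^{-1/2})<1 .
$$

We will repeatedly use the following consequence of Cauchy–Schwarz for gradient flow:

$$
\|\theta(t')-\theta(t)\|^2\le(t'-t)\big(\mathcal L(t)-\mathcal L(t')\big).\tag{15}
$$

Let $t_2=t_1+r^{-3/2}$. By (15), the parameters move by at most $r^{-3/4}$ on $[t_1,t_2]$. On this interval $|a|\lesssim r^{-3/4}$ and $\gamma,h\asymp1$. Lemma A.3 applies with $\rho\lesssim r^{-1/4}$, so its error is $E=r^Ce^{-c\sqrt r}$. It gives

$$
\partial_b\mathcal L=n(M-\mu)(1+O(E))+O(E),\qquad \partial_p\mathcal L=\eta_0+O\big(E(1+n|M-\mu|)\big).
$$

Combining these with (7), (8) and $n\ge r^2$, we obtain

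$$
\mathcal L-\mathcal L_0\lesssim-r^{-2}\dot{\mathcal L}+\chi r^{-3/4}.
$$

Integrating over $[t_1,t_2]$ yields

$$
\mathcal L(t_2)-\mathcal L_0\lesssim e^{-c\sqrt r}+\chi r^{-3/4}\lesssim\chi r^{-3/4}.\tag{16}
$$

For the empty graph, (16) already holds at $t_1$, and we take $t_2=t_1$.

Since $\mathcal L(t_2)<1$, Lemma A.3 and (8) show that the flow is in the interior of $\mathcal D$ at time $t_2$. It never leaves $\mathcal D$ afterwards:

- On the faces $|M_\infty-\mu|=\delta$, the mean term of the loss exceeds $1$.
- On the faces $a=a_{\max}$ and $|p|=p_{\max}$, we have $Q>1$.
- On the face $a=-a_1$, the loss exceeds $\mathcal L(t_2)$, by Lemma A.5 and (16).

In particular, $\gamma\asymp1$ and (7) hold for all $t\ge t_2$.

**The lower bound.** Let $a_*=c_*/\ell$, with $c_*$ a small constant. Then $a_*\le0.1$ and $\varphi(0.3/a_*)\le\chi$. Also $a_1=o(a_*)$, since $\ell\lesssim r^{\nu/2}$.

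While $a\le a_*$, Lemma A.5 gives

$$
\mathcal L\ge\mathcal L_0-C\chi a_*\ge\mathcal L_{\rm aff}.
$$

To reach $a=a_*$ from time $t_2$, the parameters must move a distance $\gtrsim a_*$. By the last display and (16), the loss drops by only $O(\chi a_*)$ on the way. By (15), this takes time $\gtrsim a_*/\chi\asymp1/(\chi\ell)$. Since the loss is nonincreasing, it is at least $\mathcal L_{\rm aff}$ at all earlier times.

**The upper bound.** Put $H=\mathcal L_0-\mathcal L$ and $H_+=\max(H,0)$. The function $H$ is nondecreasing, and $H(t_2)\ge-C\chi r^{-3/4}$. By (7), $\dot H\gtrsim\|\nabla\mathcal L\|^2$. At each time $t\ge t_2$, one of three cases applies.

1. The flow is in zone I, or it is in zone II with $\varphi(\zeta)<\sqrt\chi$. Then $|a|\lesssim1/\ell$, and Lemma A.5 gives $\dot H\gtrsim(\chi+\ell H_+)^2$.
2. The flow is in zone II with $\varphi(\zeta)\ge\sqrt\chi$. Then $\dot H\gtrsim(\sqrt\chi+H_+)^2$.
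3. The flow is in zone III. Then $-\dot{\mathcal L}\gtrsim\mathcal L$.

Because $H$ is monotone, the total time spent in the first two cases is at most a constant times

$$
\frac{r^{-3/4}}\chi+\int_0^\infty\frac{dH}{(\chi+\ell H)^2}+\int_0^\infty\frac{dH}{(\sqrt\chi+H)^2}\ \lesssim\ \frac1{\chi\ell}.
$$

The total time spent in the third case with $\mathcal L\ge\varepsilon/2$ is $O(\log(1/\varepsilon))$. Since $t_2\le1$, this proves the upper bound.

Finally, $\mathcal L\to0$ and $\mathcal D$ is compact. By Lemma A.5, the only zero of $\mathcal L$ in $\mathcal D$ is the teacher, so $(a,p,b)\to(1,0,0)$. In particular, $v=p/(r\gamma)\to0$. ∎

### A.3 Proof of Corollary 4.1

The teacher $y_{\rm ReLU}$ satisfies the assumptions of Theorem 3.1 with $B=3$, and $\mathcal L_{\rm aff}>0.045$. Both theorems remain true when $K$ is increased, so we use a common integer $K$. For large $r$ we have $r^K\le e^{r/K}$. The first two rows now follow from Theorems 3.2 and 3.1, respectively.

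Deleting one edge from an $r$-regular graph gives degree variance $2/n-4/n^2$, so $\chi\asymp1/(nr^2)$. More generally, a nonconstant sequence of $n$ integers has variance at least $1/(2n)$. Thus every graph in the last row has $\chi\ge1/(2nr^2)$.

In both cases $\chi$ is at least an inverse polynomial in $r$. Theorem 3.2 therefore applies for large $r$, and gives the last two rows. ∎
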